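\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\val}{\operatorname{val}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dQ}{{\bf Q}}
\newcommand{\dR}{{\bf R}}
\newcommand{\calP}{{\cal P}}

\begin{document}

\title{The Size of a Polynomial Game\\ with a Prescribed Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every continuous piecewise rational function $u:\dR\to\dR$ with $K$ pieces,
whatever their degrees, is the value function of a polynomial game with $\lceil\sqrt K\rceil+1$ strategies per player.
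As a worst-case bound this is optimal up to one strategy, and exactly optimal when $K$ is a perfect square.
For every $D\geq1$ we also characterize the value functions of one-parameter games whose payoffs have degree at most $D$,
and we determine up to an absolute constant the worst-case size of such games,
given the number of pieces and a bound on their degrees.
\end{abstract}

\noindent\textbf{Keywords:} Polynomial game, value function, number of strategies, Bayesian games.

\section{Introduction}

When the entries of a zero-sum matrix game are polynomials in a real parameter $Z$, the game is called a \emph{polynomial game},
and its value is a function $u:\dR\to\dR$.
By the work of Shapley and Snow (1950), this function is continuous and piecewise rational.
Ashkenazi-Golan, Solan, and Zseleva (2019) proved that every continuous piecewise rational function arises in this way.
Their construction joins the pieces one at a time,
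and for a function with $K$ pieces it produces a game whose size is at least exponential in $K$.

We strengthen their theorem by showing that a game with $m$ rows and $n$ columns suffices as soon as
\[ K\leq(m-1)(n-1). \]
The degrees of the pieces play no role in this condition.
Little room is left for improvement: we show that $K\leq mn-1$ is necessary if all functions with $K$ pieces are to be realized,
and that the condition above is exact when one of the players has two strategies.

These small games may have payoffs of high degree, whereas in many models the degree is fixed.
For example, payoffs are linear in a prior probability.
Ashkenazi-Golan, Solan, and Zseleva observed that linear games realize only a strict subset of the value functions on $\dR$,
and outlined a proof that they realize all of them on a compact interval.
Our second result identifies, for every $D\geq1$, the value functions on $\dR$ of games of degree at most $D$.
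The answer depends on the parity of $D$.
We also find, up to an absolute constant, the sizes $m\times n$ that suffice for all such functions with $K$ pieces of degree at most $N$.
For square linear games the number of strategies is of order $N+\sqrt{KN}$.

The opposite problem, that of analyzing the value function of a given polynomial game near a point,
is studied by Chatterjee, Oliu-Barton, and Saona (2025).
We know of no earlier sharp bounds for the problem considered here.
The closest analogue is due to Daubechies, DeVore, Foucart, Hanin, and Petrova (2022),
who group the breakpoints of a piecewise linear function into blocks,
so that a neural network of width $W$ and bounded depth can produce an order of $W^2$ breakpoints.
We borrow this grouping in the proof of our second result.
Our lower bounds use the transcendence degree method of algebraic complexity theory
(see B\"urgisser, Clausen, and Shokrollahi (1997)).

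Section~\ref{sec:model} contains the definitions and the two theorems, which are proved in Section~\ref{sec:proof}.
Section~\ref{sec:discussion} deals with Bayesian games, with games that have two parameters, and with an open question.

\section{The Model and the Main Results}
\label{sec:model}

Throughout, $m,n,K,N$, and $D$ are positive integers.

\begin{definition}
An $m\times n$ \emph{polynomial game} is an $m\times n$ matrix $G$ with entries in $\dR[Z]$.
Its \emph{degree} is the largest degree of an entry.
Its \emph{value function} is $z\mapsto\val G(z)$, the value in mixed strategies of the real matrix $G(z)$,
where Player~1 chooses a row and maximizes, and Player~2 chooses a column and minimizes.
\end{definition}

The \emph{degree} of a rational function is the larger of the degrees of its numerator and its denominator, in lowest terms.

\begin{definition}
Let $I$ be $\dR$ or a compact interval.
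A continuous function $u:I\to\dR$ \emph{has $K$ pieces} if $I$ is the union of $K$ nondegenerate closed intervals with disjoint interiors,
on each of which $u$ agrees with a rational function.
These rational functions are the \emph{pieces}, and the common endpoints of the intervals are the \emph{breakpoints}.
We write $\calP(K)$ for the set of continuous functions $u:\dR\to\dR$ that have $K$ pieces,
and $\calP(K,N)$ for the set of those that have $K$ pieces of degree at most $N$.
\end{definition}

By continuity, a piece has no pole in its own closed interval, although it may have real poles elsewhere.
Since intervals can be subdivided, a function with $K$ pieces also has $K+1$ pieces.
In this notation, the theorem of Ashkenazi-Golan, Solan, and Zseleva (2019) says that the set of value functions is $\bigcup_K\calP(K)$.
Our first result sharpens it.

\begin{theorem}
\label{theorem:1}
\begin{enumerate}
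\item[(a)] If $K\leq(m-1)(n-1)$, then every $u\in\calP(K)$ is the value function of an $m\times n$ polynomial game.
\item[(b)] Suppose that every $u\in\calP(K,2)$ is the value function of an $m\times n$ polynomial game.
Then $K\leq mn-1$. If in addition $\min\{m,n\}=2$, then $K\leq(m-1)(n-1)$.
\end{enumerate}
\end{theorem}

Thus the least $n$ for which $n\times n$ games realize all of $\calP(K)$ satisfies
\[ \lfloor\sqrt K\rfloor+1\leq n\leq\lceil\sqrt K\rceil+1 . \]

To state the second result, say that $u:\dR\to\dR$ is \emph{$D$-admissible} if, as $|z|\to\infty$,
\[
\begin{array}{ll}
u(z)=O(|z|^D), & \hbox{when $D$ is odd},\\[2pt]
u(z)=cz^D+O(|z|^{D-1})\ \hbox{ for some $c\in\dR$}, & \hbox{when $D$ is even}.
\end{array}
\]
In the even case the same $c$ must serve at $+\infty$ and at $-\infty$.

\begin{theorem}
\label{theorem:2}
There is an absolute constant $C_0$ for which the following hold, where $L:=\lceil N/D\rceil$.
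\begin{enumerate}
\item[(a)] A function $u:\dR\to\dR$ is the value function of a polynomial game of degree at most $D$
if and only if it is continuous, piecewise rational, and $D$-admissible.
\item[(b)] If $\min\{m,n\}\geq C_0L$ and $mn\geq C_0KL$,
then every $D$-admissible $u\in\calP(K,N)$ is the value function of an $m\times n$ game of degree at most $D$.
\item[(c)] If the conclusion of (b) holds, then $\min\{m,n\}\geq L$ and $mn\geq KL/3$.
\end{enumerate}
\end{theorem}

\section{Proofs}
\label{sec:proof}

We will use the following elementary facts.
Adding a polynomial to all entries of a game adds it to the value function.
Duplicating a row or a column does not change the value, and $\val(-G^T)=-\val G$.
Finally, the value is positively homogeneous and $1$-Lipschitz in the maximum norm of the entries.

We begin with Theorem~\ref{theorem:1}(a).
Each piece will be stored in one entry of the matrix.
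One additional row and one additional column determine, through the signs of their entries, which piece is played.

\begin{proposition}
\label{prop:small}
Let $p,q\geq1$. Every $u\in\calP(pq)$ is the value function of a $(p+1)\times(q+1)$ polynomial game.
\end{proposition}

\begin{proof}
Label the $pq$ intervals, from left to right, by
\[ (1,1),(1,2),\ldots,(1,q),\ (2,q),(2,q-1),\ldots,(2,1),\ (3,1),\ldots, \]
so that adjacent intervals have either the same row index or the same column index.
Let $I_{ij}$ be the interval with label $(i,j)$, and let $r_{ij}$ be its piece.

By Hermite interpolation there is a polynomial that agrees with $u$ at every breakpoint,
and whose derivative there is smaller than both one-sided derivatives of $u$.
Subtracting it, we may assume that
\begin{equation}
\label{eq:normal}
\begin{array}{c}
\hbox{at every breakpoint $u$ changes sign,}\\
\hbox{and both adjacent pieces have a simple zero.}
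\end{array}
\end{equation}
In particular, no $r_{ij}$ is identically zero. (If $pq=1$, we ensure this by subtracting a constant.)

\medskip\noindent\emph{Step 1: Signs.}
Let $E$ be the finite set that consists of the real zeros and poles of the functions $r_{ij}$,
and of those differences $r_{ij}-r_{i'j'}$ that are not identically zero.
It contains the breakpoints.
A point $z\notin E$ lies in a unique interval $I_{i_0j_0}$, and we call row $i_0$ and column $j_0$ \emph{active} at $z$.
With the convention $\sgn0=1$, define for $z\notin E$
\[
\rho_i(z):=\begin{cases}
\sgn u(z) & i=i_0,\\
-\sgn\bigl(1-\frac{u(z)}{r_{ij_0}(z)}\bigr) & i\neq i_0,
\end{cases}
\]
\[
\kappa_j(z):=\begin{cases}
\sgn u(z) & j=j_0,\\
\sgn\bigl(1-\frac{u(z)}{r_{i_0j}(z)}\bigr) & j\neq j_0.
\end{cases}
\]
These functions are constant on every component of $\dR\setminus E$.

\medskip\noindent\emph{Step 2: Multiplicities.}
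Write $\ord_cr$ for the order of vanishing of $r$ at $c$, which is negative at a pole.
Say that row $i$ \emph{touches} $c\in E$ if $c\in I_{ij}$ for some $j$, and similarly for columns.
Choose integers $\mu_i(c)\geq0$, with $\mu_i(c)$ odd exactly when $\rho_i$ changes sign at $c$, as follows.
\begin{itemize}
\item If row $i$ does not touch $c$, take $\mu_i(c)$ larger than the degrees of all the pieces.
\item If row $i$ touches $c$ and $c$ is a breakpoint, take $\mu_i(c)\in\{0,1\}$.
\item If $c$ is interior to $I_{ij}$, take $\mu_i(c)=\ord_cr_{ij}$. The parity is correct because $\rho_i=\sgn r_{ij}$ near $c$.
\end{itemize}
Define $\nu_j(c)$ from $\kappa_j$ by the same rules. We claim that
\begin{align}
\max\{\mu_i(c),\nu_j(c)\}&\leq\ord_cr_{ij} &&\hbox{for all $i,j$ and $c\in E\cap I_{ij}$},\label{eq:upper}\\
\mu_i(c)+\nu_j(c)&\geq\ord_cr_{ij} &&\hbox{for all $i,j$ and $c\in E$}.\label{eq:lower}
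\end{align}
Inequality~\eqref{eq:upper} follows from the definition and from~\eqref{eq:normal}.
Inequality~\eqref{eq:lower} is clear unless both row $i$ and column $j$ touch $c$.
In that case $c\in I_{ij}$, because adjacent labels share a coordinate.
If $c$ is interior to $I_{ij}$, the left-hand side is $2\ord_cr_{ij}\geq\ord_cr_{ij}$.
If $c$ is a breakpoint, then row $i$ or column $j$ is active on both sides of $c$.
By~\eqref{eq:normal} its sign changes at $c$, so its multiplicity is $1=\ord_cr_{ij}$.

\medskip\noindent\emph{Step 3: The game.}
Set
\[ A_i:=\pm\prod_{c\in E}(Z-c)^{\mu_i(c)},\qquad B_j:=\pm\prod_{c\in E}(Z-c)^{\nu_j(c)}, \]
with the signs chosen so that $\sgn A_i=\rho_i$ and $\sgn B_j=\kappa_j$ outside $E$.
Let $T_0$ be the product of the monic irreducible quadratic factors, with multiplicity, of the numerators of all the pieces.
Then $\inf_{\dR}T_0>0$.
By~\eqref{eq:upper}, the rational functions $r_{ij}/A_i$ and $r_{ij}/B_j$ have no pole in $I_{ij}$.
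Hence, for a large integer $M$, their absolute values on $I_{ij}$ are at most $T:=M(1+Z^2)^MT_0$, for all $i$ and $j$.
Put $a_i:=TA_i$ and $b_j:=TB_j$, and define a game with rows $0,\ldots,p$ and columns $0,\ldots,q$ by
\[ G_{00}:=0,\qquad G_{i0}:=a_i,\qquad G_{0j}:=b_j,\qquad G_{ij}:=a_i+b_j-\frac{a_ib_j}{r_{ij}} \]
for $i,j\geq1$.
By~\eqref{eq:lower} and the choice of $T_0$, the numerator of $r_{ij}$ divides $a_ib_j$. All entries are therefore polynomials.

\medskip\noindent\emph{Step 4: The value.}
Fix $z\notin E$ with active pair $(i_0,j_0)$, and evaluate all functions at $z$.
The numbers $x:=u/a_{i_0}$ and $y:=u/b_{j_0}$ are positive by the choice of the signs, and at most $1$ by the choice of $T$.

Let Player~2 choose column $j_0$ with probability $y$, and column $0$ otherwise.
Row $0$ then yields $yb_{j_0}=u$, and row $i\geq1$ yields
\[ a_i+y\Bigl(b_{j_0}-\frac{a_ib_{j_0}}{r_{ij_0}}\Bigr)=u+a_i\Bigl(1-\frac{u}{r_{ij_0}}\Bigr)\leq u . \]
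Indeed, the last parenthesis vanishes for $i=i_0$, and for $i\neq i_0$ the inequality holds by the definition of $\rho_i$.
Similarly, let Player~1 choose row $i_0$ with probability $x$, and row $0$ otherwise.
Column $0$ then yields $u$, and column $j\geq1$ yields $u+b_j(1-u/r_{i_0j})\geq u$.
Thus $\val G(z)=u(z)$ outside the finite set $E$, and by continuity everywhere.
\end{proof}

We turn to games of bounded degree, first on the interval $[0,1]$.
Here Player~1 will announce a solution of a system of linear inequalities, and Player~2 may fine him for violating one of them.
This is the standard exact penalty method of linear programming.

Fix $D$. A \emph{system} consists of real variables $x=(x_1,\ldots,x_s)$, of constraints $c_b(z,x)\leq0$ for $1\leq b\leq t$,
and of a bounded function $x^*:[0,1]\to\dR^s$, the \emph{intended solution}, such that $c_b(z,x^*(z))\leq0$ for all $b$ and $z$.
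Each $c_b$ is affine in $x$, and its coefficients, including the constant term, are polynomials in $z$ of degree at most $D+1$.
An equation, or a bound on an absolute value, counts as two constraints.
A star on an expression denotes its value at the intended solution.
The \emph{violation} is
\[ \delta(z,x):=\max\{0,c_1(z,x),\ldots,c_t(z,x)\}. \]
For two functions of $(z,x)$, write $F\preceq F'$ if there is a constant $C$ such that $F\leq F'+C\delta$ on $[0,1]\times\dR^s$,
and write $F\approx F'$ if $F\preceq F'$ and $F'\preceq F$.
These relations remain true when variables and constraints are added to the system.

\begin{proposition}
\label{prop:penalty}
Let $f:[0,1]\to\dR$. Suppose that in a system with $s$ variables and $t$ constraints some variable $v$ satisfies $v\approx f(z)$.
Then there is a $(2s+2)\times(t+2s+3)$ game of degree at most $D$ whose value function equals $f$ on $[0,1]$.
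\end{proposition}

\begin{proof}
Put $x_0:=1$. Add variables $x_0',\ldots,x_s'$ and the equations $x_a'=zx_a$, which also define their intended values,
and replace every occurrence of $z^{D+1}x_a$ by $z^Dx_a'$.
The new system has $2s+1$ variables and $t+2s+2$ constraints, and its coefficients have degree at most $D$.
The old violation is at most a constant times the new one.
Using the notation $x$, $x^*$, $c_b$, and $\delta$ for the new system, we therefore have $|v-f(z)|\leq C\delta$ for some $C>0$.

Take a simplex in $\dR^{2s+1}$ that contains the range of $x^*$. The rows of the game are its vertices.
At the vertex $x$, column $0$ pays the coordinate $v$ of $x$, and column $b$ pays $v-Cc_b(z,x)$.
These payoffs are affine in $x$, so a mixed strategy with barycenter $x$ guarantees exactly $v-C\delta(z,x)$.
This quantity is at most $f(z)$, and it equals $f(z)$ at $x=x^*(z)$.
\end{proof}

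We will need the error bound of Hoffman (1952):
for every real matrix $M$ there is a constant $C_M$ such that, for all vectors $d$ and $y$,
if $\{y':My'\leq d\}$ is nonempty then its distance from $y$ is at most $C_M\|(My-d)^+\|_\infty$.

\begin{proposition}
\label{prop:compact}
Let $p,q,L\geq1$ be integers, and let $f:[0,1]\to\dR$ be a continuous function that has $pq$ pieces of degree at most $LD$.
Then $f$ is the restriction to $[0,1]$ of the value function of a game of degree at most $D$
with $O(p+L)$ rows and $O(p+qL)$ columns. The implied constants are absolute.
\end{proposition}

\begin{proof}
Label the intervals $I_{ij}$, for $1\leq i\leq p$ and $1\leq j\leq q$, lexicographically from left to right.
Call $J_i:=\bigcup_jI_{ij}=[h_{i-1},h_i]$ the $i$'th \emph{block}.
Associate with an interval $[c,c']$ the polynomial $(z-c)(c'-z)$,
and denote by $\Phi_i$ and $\phi_{ij}$ the polynomials associated with $J_i$ and $I_{ij}$.

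Let $\lambda$ be the function that agrees with $f$ at $h_0,\ldots,h_p$ and is affine on each block.
Since $\Phi_i$ has simple zeros, $(f-\lambda)/\Phi_i$ extends to a continuous piecewise rational function on $J_i$.
Let $\lambda_{ij}$ be the affine function that agrees with this extension at the endpoints of $I_{ij}$.
Dividing their difference by $\phi_{ij}$, we obtain
\begin{equation}
\label{eq:decomp}
f=\lambda+\Phi_i\lambda_{ij}+\Phi_i\phi_{ij}\frac{Q_{ij}}{R_{ij}}\qquad\hbox{on }I_{ij},
\end{equation}
where $Q_{ij}$ and $R_{ij}$ are polynomials of degree at most $LD+4<(L+5)D$, and $R_{ij}$ has no zero in $I_{ij}$.

For each $z\in[0,1]$ let $(i_0,j_0)$ be the first label with $z\in I_{i_0j_0}$.
We build a system that computes the three terms of~\eqref{eq:decomp}.
The constraints do not refer to $(i_0,j_0)$; only the intended solution and the analysis do.
In the constraints, $C$ is a constant large enough for the intended solution to be feasible.
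It depends on $f$, but it does not affect the size of the system.

\medskip\noindent\emph{Step 1: Locating the block.}
Given a polynomial $P$ of degree at most $2$, introduce variables $\theta$ and $w$ with
\[ 0\leq\theta\leq1,\qquad w=P(z)\theta,\qquad w\geq0,\qquad w\geq P(z). \]
The intended values are $\theta^*=\mathbf{1}_{P(z)>0}$ and $w^*=P(z)^+$.
The first two conditions give $w\preceq P(z)^+$, and the last two give the reverse relation. Thus $w\approx P(z)^+$.

Apply this to the polynomials $z-h_i$.
Since $\lambda$ is a linear combination of $1$ and the functions $(z-h_i)^+$, one more equation gives a variable $v_0\approx\lambda(z)$.
Apply it also to the polynomials $\Phi_i$. This gives variables $\beta_1,\ldots,\beta_p$ with
\[ \beta_{i_0}\approx\beta_{i_0}^*=\Phi_{i_0}(z)\geq0,\qquad \beta_i\approx\beta_i^*=0\quad(i\neq i_0). \]

\noindent\emph{Step 2: Locating the interval within the block.}
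Consider the expressions $F_j:=\sum_i\phi_{ij}(z)\beta_i$, which are not new variables.
We have $F_j\approx F_j^*=\Phi_{i_0}\phi_{i_0j}$, and $F_{j_0}^*\geq0\geq F_j^*$ for $j\neq j_0$.
We construct a variable $\omega$ with
\begin{equation}
\label{eq:omega}
\omega\approx\omega^*=F_{j_0}^*=\max_jF_j^* .
\end{equation}
Write $\phi_{ij}(z)=\langle e_{ij},(1,z)\rangle-z^2$ with $e_{ij}\in\dR^2$, and let $\Pi_i$ be the convex hull of $e_{i1},\ldots,e_{iq}$.
This is a point, a segment, or a polygon with at most $q$ sides.
Repeating inequalities if necessary, we can write $\Pi_i=\{y\in\dR^2:M_iy\leq d_i\}$, where $M_i$ has exactly $q+3$ rows.
Introduce variables $\omega\in\dR$ and $y_1,\ldots,y_p\in\dR^2$, with the constraints
\[ \|y_i\|_\infty\leq C\beta_i\quad(1\leq i\leq p),\qquad \sum_i(M_iy_i-\beta_id_i)\leq0, \]
\[ F_j\leq\omega\quad(1\leq j\leq q),\qquad \omega\leq\sum_i\bigl(\langle y_i,(1,z)\rangle-z^2\beta_i\bigr). \]
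They are satisfied by $y_i^*:=\beta_i^*e_{ij_0}$ and $\omega^*:=F_{j_0}^*$.

The constraints give $y_i\approx0$ for $i\neq i_0$, and hence $M_{i_0}y_{i_0}\preceq\beta_{i_0}^*d_{i_0}$ in each coordinate.
Because $\Pi_i$ is bounded and nonempty, $\{y:M_iy\leq\beta d_i\}=\beta\Pi_i$ for every $\beta\geq0$.
By Hoffman's bound, the distance from $y_{i_0}$ to $\beta_{i_0}^*\Pi_{i_0}$ is at most a constant times $\delta$.
The last constraint now yields $\omega\preceq\beta_{i_0}^*\max_j\phi_{i_0j}=\omega^*$.
Since also $\omega^*\approx F_{j_0}\preceq\omega$, we obtain~\eqref{eq:omega}.

The expressions $S_j:=\omega-F_j$ will serve as switches. They satisfy
\begin{equation}
\label{eq:switch}
S_{j_0}\approx S_{j_0}^*=0,\qquad S_j^*=\omega^*+\Phi_{i_0}|\phi_{i_0j}|\quad(j\neq j_0).
\end{equation}

\noindent\emph{Step 3: The second term.}
Introduce a variable $v_1$, with intended value $\Phi_{i_0}\lambda_{i_0j_0}$, and the constraints
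\[ \Bigl|v_1-\sum_i\lambda_{ij}(z)\beta_i\Bigr|\leq CS_j\qquad(1\leq j\leq q). \]
At the intended solution the left-hand side equals $\Phi_{i_0}|\lambda_{i_0j_0}-\lambda_{i_0j}|$, which is $0$ for $j=j_0$.
The functions $\lambda_{i_01},\ldots,\lambda_{i_0q}$ are the pieces of a continuous piecewise affine function on $J_{i_0}$.
Therefore $|\lambda_{i_0j_0}(z)-\lambda_{i_0j}(z)|$ is at most a constant times the distance from $z$ to $I_{i_0j}$.
This distance is at most $|\phi_{i_0j}(z)|$ divided by the length of $I_{i_0j}$.
By~\eqref{eq:switch}, the intended solution is feasible for large $C$.
The constraint for $j=j_0$ gives $v_1\approx\Phi_{i_0}\lambda_{i_0j_0}$.

\medskip\noindent\emph{Step 4: Multiplying by a piecewise polynomial.}
Let $\xi$ be any variable such that $|\xi^*|$ is at most a constant times $\omega^*$,
and let $P_{ij}$ be polynomials of degree less than $(L+5)D$.
We construct a variable $\eta_0\approx P_{i_0j_0}(z)\xi$.
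To this end we use Horner's rule in powers of $z^D$, as in Paterson and Stockmeyer (1973).
Write $P_{ij}=\sum_{l=0}^{L+4}P_{ijl}\,z^{lD}$ with $\deg P_{ijl}<D$.
Introduce variables $\xi_1,\ldots,\xi_p$ and $\eta_0,\ldots,\eta_{L+4}$, put $\eta_{L+5}:=0$, and require
\[ \xi=\sum_i\xi_i,\qquad |\xi_i|\leq C\beta_i\quad(1\leq i\leq p), \]
\[ \Bigl|\eta_l-z^D\eta_{l+1}-\sum_iP_{ijl}(z)\xi_i\Bigr|\leq CS_j\qquad(1\leq j\leq q,\ 0\leq l\leq L+4). \]
The intended values are $\xi_{i_0}^*=\xi^*$, $\xi_i^*=0$ for $i\neq i_0$, and $\eta_l^*=z^D\eta_{l+1}^*+P_{i_0j_0l}\,\xi^*$.
They satisfy the first line because $\omega^*\leq\beta_{i_0}^*$.
In the second line, the intended value of the left-hand side is $0$ for $j=j_0$,
and is at most a constant times $\omega^*\leq S_j^*$ for $j\neq j_0$.
So the intended solution is feasible for large $C$.

The first line gives $\xi_i\approx0$ for $i\neq i_0$, and hence $\xi_{i_0}\approx\xi$.
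The second line, with $j=j_0$, then gives $\eta_l\approx z^D\eta_{l+1}+P_{i_0j_0l}\,\xi$ for every $l$.
It follows that $\eta_0\approx P_{i_0j_0}\xi$.

\medskip\noindent\emph{Step 5: The third term.}
Introduce a variable $v_2$ with intended value $\omega^*Q_{i_0j_0}/R_{i_0j_0}$.
Apply Step~4 to $\omega$ with the polynomials $Q_{ij}$, and to $v_2$ with the polynomials $R_{ij}$.
The two outputs have the same intended value, and we add the equation stating that they are equal.
Then $R_{i_0j_0}v_2\approx Q_{i_0j_0}\omega\approx Q_{i_0j_0}\omega^*$.
As $|R_{ij}|$ is bounded away from $0$ on $I_{ij}$, we obtain
\[ v_2\approx\Phi_{i_0}\phi_{i_0j_0}\frac{Q_{i_0j_0}}{R_{i_0j_0}} . \]
Finally, add a variable $v$ and the equation $v=v_0+v_1+v_2$. By~\eqref{eq:decomp}, $v\approx f(z)$.

Steps 1--3 use $O(p)$ variables and $O(p+q)$ constraints.
Each of the two applications of Step~4 uses $O(p+L)$ variables and $O(p+qL)$ constraints.
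Proposition~\ref{prop:penalty} completes the proof.
\end{proof}

The next proposition passes from $[0,1]$ to the real line.

\begin{proposition}
\label{prop:line}
There is an absolute constant $C_1\geq1$ such that, for all integers $p,q,L\geq1$,
every $D$-admissible $u\in\calP(pq,LD)$ is the value function of a game of degree at most $D$
with at most $C_1(p+L)$ rows and at most $C_1(p+qL)$ columns.
\end{proposition}

\begin{proof}
Suppose first that $D$ is odd. Subtracting a constant, assume that $u(0)=0$.
The function $f(t):=(1-t)^Du(t/(1-t))$ is bounded on $[0,1)$.
It therefore extends to a continuous function on $[0,1]$, which has $pq$ pieces of degree at most $(L+1)D$.
Let $\widehat G$ be the game that Proposition~\ref{prop:compact} provides for $f$. Then
\[ G^+(Z):=(1+Z)^D\,\widehat G\Bigl(\frac{Z}{1+Z}\Bigr) \]
is a polynomial game of degree at most $D$, and $\val G^+(z)=u(z)$ for $z\geq0$.
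The same argument, applied to $u(-z)$, gives a game $G^-$ with $\val G^-(z)=u(z)$ for $z\leq0$.

The function $u$ is $O(|z|)$ near $0$ and $O(|z|^D)$ at infinity.
Hence, for a large $C>0$, the polynomial $\psi:=C(Z+Z^D)$ satisfies $|\psi|\geq|u|$, and $\psi(z)$ has the sign of $z$.
Consider the block matrix
\[ G:=\begin{pmatrix}G^+&\psi\\-\psi&G^-\end{pmatrix}, \]
in which all entries of each off-diagonal block are equal.
For $z\geq0$ we have $-\psi(z)\leq u(z)\leq\psi(z)$, so the optimal strategies of both players in $G^+(z)$ guarantee $u(z)$ in $G(z)$.
For $z\leq0$ we have $\psi(z)\leq u(z)\leq-\psi(z)$, and the same holds for the optimal strategies in $G^-(z)$.
Thus $u$ is the value function of $G$.

If $D$ is even, then $u-cZ^D$ is $(D-1)$-admissible for some $c$,
and its pieces have degree at most $(L+1)D\leq(2L+2)(D-1)$.
Apply the odd case with $D-1$ and $2L+2$ in place of $D$ and $L$, and add $cZ^D$ to every entry.
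\end{proof}

It remains to prove the lower bounds.
For a square matrix $M$, let $\cof M$ be the sum of its cofactors, which is $1$ if $M$ has size $1\times1$.
Shapley and Snow (1950) proved that every real matrix game, with value $v$, has a \emph{kernel}.
This is a square submatrix $M$ such that
\begin{equation}
\label{eq:kernel}
\cof M\neq0,\qquad v=\frac{\det M}{\cof M},
\end{equation}
and such that there are optimal strategies $x$ and $y$, supported on the rows and the columns of $M$,
for which all coordinates of $x^TM$ and of $My$ equal $v$.

One family of functions yields all our lower bounds.
Let $c_{kl}$, for $0\leq k<K$ and $1\leq l\leq N$, be positive numbers that are algebraically independent over $\dQ$.
If $N=2$, multiply them by positive rational numbers so that $c_{k1}>Kc_{k2}$ for every $k$.
Put
\[ f_k:=\sum_{k'=0}^k\sum_{l=1}^Nc_{k'l}(Z-k')^l,\qquad R:=(1+Z^2)^{\lfloor N/2\rfloor},\qquad r_k:=\frac{f_k}{R}. \]
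Let $u_{K,N}$ be the function whose breakpoints are $1,\ldots,K-1$ and whose pieces, from left to right, are $r_0,\ldots,r_{K-1}$.
It belongs to $\calP(K,N)$. It is $O(|z|)$ at infinity, and so it is $D$-admissible for every $D$.

\begin{proposition}
\label{prop:lower}
Let $G$ be an $m\times n$ polynomial game whose value function agrees with $u_{K,N}$ on $[0,K]$.
\begin{enumerate}
\item[(B.1)] $mn\geq K$, and if $N\geq2$ then $mn\geq K+1$.
\item[(B.2)] If $G$ has degree at most $D$, then $D\min\{m,n\}\geq N$ and $(D+1)mn\geq KN$.
\item[(B.3)] If $N=2$ and $m=2$, then $n\geq K+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $k$, some submatrix $M_k$ of $G$ is a kernel of $G(z)$ for infinitely many $z\in(k,k+1)$.
Therefore $r_k=\det M_k/\cof M_k$ as rational functions.

Let $\zeta:=\sqrt{-1}$.
The field generated over $\dQ(\zeta)$ by the $K$ numbers $f_k(\zeta)$ and the $K(N-1)$ numbers $c_{kl}$ with $l\geq2$
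contains all the numbers $c_{k1}$, so it has transcendence degree $KN$.
Hence $f_0(\zeta),\ldots,f_{K-1}(\zeta)$ are algebraically independent over $\dQ$.
In particular they are nonzero, so $f_k/R$ is in lowest terms and has degree $N$.

We first prove Statement~(B.1).
Let $X$ be an $m\times n$ matrix of indeterminates, let $X_k$ be its submatrix in the position of $M_k$,
and put $g_k:=\det X_k/\cof X_k$.
The functions $g_k$ and the entry $X_{11}$ lie in a field of transcendence degree $mn$ over $\dQ$, and they are homogeneous of degree $1$.
Consequently, every homogeneous component of a polynomial relation among them is itself a relation.

If $K>mn$, there is a nonzero homogeneous polynomial $\Psi$ over $\dQ$ with $\Psi(g_0,\ldots,g_{K-1})=0$.
We may substitute $X=G$, because no $\cof M_k$ is the zero polynomial.
After multiplying by $R^{\deg\Psi}$ and evaluating at $\zeta$, we contradict the independence of the numbers $f_k(\zeta)$.
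If $K=mn$, there is a nonzero homogeneous $\Psi$ over $\dQ$ with $\Psi(X_{11},g_0,\ldots,g_{K-1})=0$.
Dividing by a power of the first variable, we may assume that $\Psi(0,\cdot)$ is not the zero polynomial.
The same substitution gives
\[ \Psi(RG_{11},f_0,\ldots,f_{K-1})=0 . \]
When $N\geq2$ we have $R(\zeta)=0$, and evaluating at $\zeta$ again gives a contradiction.

To prove Statement~(B.2), note that $\det M_k$ and $\cof M_k$ have degree at most $D\min\{m,n\}$, while $r_k$ has degree $N$.
Next, let $F$ be the field generated over $\dQ$ by the $(D+1)mn$ coefficients of the entries of $G$.
Each $f_k=Rr_k$ lies in $F(Z)\cap\dR[Z]=F[Z]$.
Expanding $f_k-f_{k-1}$ in powers of $Z-k$, with $f_{-1}:=0$, we see that $F$ contains all the numbers $c_{kl}$.
Its transcendence degree is thus at least $KN$.

We finally prove Statement~(B.3).
Since $c_{k1}>Kc_{k2}>0$, the difference $f_k-f_{k-1}$ has the sign of $z-k$ on $(0,K)$. It follows that
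\begin{equation}
\label{eq:top}
r_{k'}(z)<r_k(z)\qquad\hbox{whenever $z\in(k,k+1)$ and $k'\neq k$}.
\end{equation}
The functions $r_k$ are distinct and are not polynomials, so the $M_k$ are distinct $2\times2$ submatrices.
Regard them as the edges of a graph whose vertices are the $n$ columns.
Suppose that $K\geq n$, so that the graph has a cycle.
The two entries of a column on this cycle are different polynomials,
because $\det M/\cof M=g$ when both entries of a column of $M$ equal $g$.

Let $M_k$ be an edge of the cycle.
Choose $z\in(k,k+1)$ at which $M_k$ is a kernel, no $\cof M_{k'}$ vanishes, and every column on the cycle has two different entries.
Each column $b$ on the cycle defines a line $x\mapsto xG_{1b}(z)+(1-x)G_{2b}(z)$, $x\in\dR$, with a nonzero slope.
The two lines of an edge $M_{k'}$ meet at height $r_{k'}(z)$.
Since $M_k$ is a kernel, some convex combination of its two lines is constant, so their slopes have opposite signs.
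Going around the cycle, we find a second edge $M_{k'}$, with $k'\neq k$, whose lines have slopes of opposite signs.
At an optimal strategy $x$ of Player~1, both of these lines have height at least $r_k(z)$.
One of them increases and the other decreases, so they meet at height at least $r_k(z)$.
This contradicts~\eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:1}]
Part (a) is Proposition~\ref{prop:small} with $p=m-1$ and $q=n-1$.
Part (b) follows from Statements~(B.1) and~(B.3) with $N=2$.
If it is $n$ that equals $2$, apply Statement~(B.3) to $-G^T$, where $G$ is a game with value function $-u_{K,2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:2}]
We start with part (b), and take $C_0:=16C_1^2$.
By exchanging the players we may assume that $m\leq n$.
Put $p:=\lfloor m/(2C_1)\rfloor$ and $q:=\lceil K/p\rceil$, and note that $p\geq m/(4C_1)$. Then
\[ C_1(p+L)\leq\frac m2+\frac m4\leq m,\qquad
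C_1(p+qL)\leq\frac n2+C_1L+\frac{4C_1^2KL}{m}\leq n . \]
Apply Proposition~\ref{prop:line}, and duplicate rows and columns to reach the size $m\times n$.

Part (b) implies that the conditions in part (a) are sufficient.
Conversely, a value function is continuous, and by~\eqref{eq:kernel} it agrees at each point with one of finitely many rational functions.
Distinct rational functions meet only finitely often, so it is piecewise rational.
If $G$ has degree at most $D$, then $G(z)=z^DH+O(|z|^{D-1})$ for a real matrix $H$.
Hence $\val G(z)=O(|z|^D)$, and for even $D$ we have $\val G(z)=z^D\val H+O(|z|^{D-1})$.

For part (c), apply Proposition~\ref{prop:lower} to a game that realizes $u_{K,N}$.
Statements~(B.1) and~(B.2) give $\min\{m,n\}\geq L$ and $KL\leq KN/D+K\leq2mn+mn$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Consider a Bayesian game with two states of nature, about which neither player is informed.
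If $z$ is the prior probability of the first state, the expected payoff matrix is $zG^0+(1-z)G^1$,
so these games are precisely the games of degree at most $1$ on $[0,1]$.
Take $D=1$, $L=N$, $p=\lceil\sqrt{KN}\rceil$, and $q=\lceil K/p\rceil$ in Proposition~\ref{prop:compact}.
We obtain that every continuous function on $[0,1]$ with $K$ pieces of degree at most $N$
is the value function of such a game with $O(N+\sqrt{KN})$ strategies per player.
By Statement~(B.2), this order is necessary for the function $z\mapsto u_{K,N}(Kz)$.

The bound in Theorem~\ref{theorem:1}(a) depends only on the number of pieces. With two parameters no such bound exists.
The diagonal game with entries $Z+W,Z+2W,\ldots,Z+NW$ has value $\bigl(\sum_k(z+kw)^{-1}\bigr)^{-1}$
on the two sectors where the diagonal entries are all positive or all negative, and value $0$ on the other two sectors.
Suppose that an $m\times n$ game $G$, polynomial in $Z$ and $W$, has the same value function.
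By a theorem of Mills (1956), the directional derivative of the value at a matrix $G^0$ in a direction $H$ is $\max_x\min_yx^THy$,
where $x$ and $y$ range over the optimal strategies in $G^0$.
Differentiating $\val G(tz,t)$ from the right at $t=0$, we find that for $z>0$ the function $\bigl(\sum_k(z+k)^{-1}\bigr)^{-1}$
is the value of a game that is linear in $z$.
The rows of this game are the extreme optimal strategies of Player~1 in $G(0,0)$, and there are at most $2^{m+n}$ of them.
The function has degree $N$, so~\eqref{eq:kernel} gives $2^{m+n}\geq N$.
Four pieces can therefore require arbitrarily large games.

Theorem~\ref{theorem:1} places the largest $K$ for which $m\times n$ games realize all of $\calP(K)$ between $(m-1)(n-1)$ and $mn-1$,
and shows that the first number is correct when $\min\{m,n\}=2$.
We do not know the exact value when $m,n\geq3$.

\begin{thebibliography}{9}

\bibitem{ASZ}
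G. Ashkenazi-Golan, E. Solan, and A. Zseleva (2019)
Characterizing the value functions of polynomial games, arXiv:1910.06798.

\bibitem{BCS}
P. B\"urgisser, M. Clausen, and M.A. Shokrollahi (1997)
\emph{Algebraic Complexity Theory}, Springer.

\bibitem{COS}
K. Chatterjee, M. Oliu-Barton, and R. Saona (2025)
Value-positivity for matrix games, \emph{Mathematics of Operations Research}.

\bibitem{DDFHP}
I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova (2022)
Nonlinear approximation and (deep) ReLU networks, \emph{Constructive Approximation}, 55, 127--172.

\bibitem{Hoffman}
A.J. Hoffman (1952)
On approximate solutions of systems of linear inequalities,
\emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.

\bibitem{Mills}
H.D. Mills (1956)
Marginal values of matrix games and linear programs,
\emph{Linear Inequalities and Related Systems}, Annals of Mathematics Studies, 38, 183--193.

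\bibitem{PS}
M.S. Paterson and L.J. Stockmeyer (1973)
On the number of nonscalar multiplications necessary to evaluate polynomials,
\emph{SIAM Journal on Computing}, 2, 60--66.

\bibitem{SS}
L.S. Shapley and R.N. Snow (1950)
Basic solutions of discrete games,
\emph{Contributions to the Theory of Games}, 1, 27--35.

\end{thebibliography}

\end{document}
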